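# Optimal Measurement Designs for Agnostic Matrix Phase Retrieval: Spectral Algorithms and a Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agnostic matrix phase retrieval (AMPR) asks for a $d\times d$ matrix $\mathbf M^*$ of rank $r$, given responses $y=f(\langle\mathbf M^*,\mathbf X\rangle,\epsilon)$ with an unknown link $f$. We study how much the observer can gain by choosing the distribution of $\mathbf X$. Consider i.i.d. designs with $\|\mathbf X\|_F^2=O(d^2)$, $\|\mathbf X\|^2=O(d^2/s)$ and second moments $O(\kappa)$ in every direction, and put**

$$n^*=\min\{d^2/\kappa,\ r^2s\max(s,d/\kappa)\}.$$

**We construct such a design and a polynomial-time algorithm that reach any constant accuracy from $\widetilde O(rd+n^*)$ samples. No warm start or bound on the condition number is needed, and the link can be any bounded link with a second-order signal of constant size. Conversely, for every design in the class and $n\le n^*$, polynomials of degree $k$ in the responses do essentially no better than the zero estimator, whatever their dependence on the sensing matrices. This holds for the known quadratic link with Gaussian noise of variance $Ck^4$. It also holds at any fixed noise level, up to a factor $k^{O(1)}$ in $n$, if the degree in each response is bounded. In this low-degree sense, every sub-Gaussian design needs about $d^2$ samples at every rank, and the best isotropic design needs about $\min(d^2,r^2d)$.**

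***Index Terms*—Agnostic matrix phase retrieval (AMPR), measurement design, low-degree polynomials, second-order Stein's identity, stable rank**

## I. Introduction

A detector often reports an unknown nonlinear function of a linear measurement, and the measured object often has low rank. Liu, Lu, Zhao and Wang [1] model this situation by

$$y=f(\langle\mathbf M^*,\mathbf X\rangle,\epsilon),\qquad \operatorname{rank}(\mathbf M^*)\le r,\quad \|\mathbf M^*\|_F=1. \tag{I.1}$$

The link $f$ is unknown and may be even, and the noise $\epsilon$ is independent of $\mathbf X$. We take $\mathbf M^*\in\mathbb R^{d\times d}$ and observe $n$ independent copies of $(\mathbf X,y)$. The law of $\mathbf X$ is called the *design*.

The analysis in [1] concerns general designs, mainly sub-Gaussian ones chosen by the observer. It gives a near-optimal rate for the spectrum truncation power iteration, provided that the first iterate is sufficiently correlated with $\mathbf M^*$. We ask which designs make such a warm start unnecessary, and how many samples the best of them needs.

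### A. Motivation

The unknown has about $rd$ degrees of freedom. For a linear link, that many samples suffice in polynomial time under very different designs [2], [3]. For an even link, the known guarantees depend heavily on the design.

With Gaussian matrices, the standard spectral start uses about $d^2$ samples and so gains nothing from the rank [4], [5]. With certain rank-one sensing matrices, the cost is nearly linear in $d$, but at general rank the guarantees carry extra powers of $r$ [5]–[7]. Nested designs reach the number of degrees of freedom, at the price of a very ill-conditioned covariance [8], [9].

A lower bound for one design cannot explain this picture, because the observer may switch to another. We therefore prove a lower bound for all designs at once. Two properties turn out to govern the best achievable sample size: the stable rank $s$ of the sensing matrices and the anisotropy $\kappa$ of the design. The threshold is

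$$n^*=n^*(s,\kappa)=\min\Big\{\frac{d^2}{\kappa},\ r^2s\max\Big(s,\frac d\kappa\Big)\Big\}. \tag{I.2}$$

Table I lists some special cases.

**TABLE I:** The threshold (I.2) for several families of designs.

| Family | $s$ | $\kappa$ | $n^*$ |
|---|---|---|---|
| Sub-Gaussian | $d$ | $1$ | $d^2$ |
| Subsampled Fourier, random sign mask | $d$ | $1$ | $d^2$ |
| Isotropic, stable rank $s$ | $s$ | $1$ | $\min(d^2,r^2sd)$ |
| All isotropic designs | $1$ | $1$ | $\min(d^2,r^2d)$ |
| Full stable rank, anisotropy $\kappa$ | $d$ | $\kappa$ | $d^2/\kappa$ |

### B. Related Work

Second-order Stein identities have been used for unknown links since Li [10]; see [11] for sparse phase retrieval and [1] for matrices. Lee, Bahmani, Eldar and Romberg [5] recover a well-conditioned low-rank matrix from nearly $rd$ phaseless Gaussian measurements when an anchor is supplied. They construct the anchor for a rank-one matrix under rank-one measurements, and leave the general Gaussian case open. Vaswani and coauthors [6], [7] treat measurements of individual columns.

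Our algorithms combine two ideas from this literature. One is to estimate a singular subspace from a partial trace [5], [6]. The other is to compress before losing the phase [8], [9]. What we add on this side is a choice of designs that attains (I.2) throughout its range, with an unknown link.

Low-degree polynomials are a standard restricted model for computational barriers [12]. Lower bounds are known for Gaussian single-index models [13], sparse phase retrieval [14], tensor regression [15] and spherically symmetric index models [16]. These results rely on a Gaussian or rotationally invariant design. We start from the cumulant bound of Schramm and Wein [17], and control the cumulants using only two norms and a second moment of the design.

A low-degree bound is evidence of computational hardness and not a proof of it. For example, lattice methods can beat low-degree predictions when the noise is extremely small [18].

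### C. Main Contributions

1) We prove a low-degree lower bound at $n^*$ for every i.i.d. design in the class of Definition II.1 (Theorem III.1). It concerns the quadratic link with Gaussian noise, and the estimator may process the sensing matrices without any computational limit. Remark III.2 gives the admissible noise levels and degrees.

2) For all $r,s,\kappa$, we give a design in the same class and a spectral algorithm that reach constant accuracy from $\widetilde O(rd+n^*)$ samples (Theorem III.4). The link is unknown, bounded, and has a second-order signal. For polylogarithmic degree and noise, the two bounds agree up to logarithmic factors (Corollary III.5).

3) The main tool is a moment bound for products of traces of independent random matrices (Lemma III.3). It requires neither independence of the entries nor any symmetry of the distribution.

### D. Notation

We write $\langle\mathbf X,\mathbf Y\rangle=\sum_{a,b}X_{ab}Y_{ab}$, also for complex matrices. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The operator $\mathcal T_r$ keeps the $r$ largest singular values. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive universal constants, and $\widetilde O$ hides powers of $\log d$. Throughout, $d\ge3$ and $1\le r\le d$.

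## II. Models and Algorithms

### A. Designs and Low-Degree Estimators

**Definition II.1** (Design class)**.** Fix $K\ge1$, $s\in[1,d]$ and $\kappa\in[1,d^2]$. The class $\mathcal D_K(s,\kappa)$ consists of the laws of real or complex $d\times d$ matrices $\mathbf X$ with two properties. First, with probability at least $1-d^{-4}$,

$$\|\mathbf X\|_F^2\le Kd^2,\qquad \|\mathbf X\|^2\le Kd^2/s. \tag{II.1}$$

Second, for all $\mathbf Y\in\mathbb C^{d\times d}$,

$$\mathbb E|\langle\mathbf X,\mathbf Y\rangle|^2\le K\kappa\|\mathbf Y\|_F^2. \tag{II.2}$$

The first bound in (II.1) is the energy of a standard Gaussian matrix. At that energy, the second says that the stable rank $\|\mathbf X\|_F^2/\|\mathbf X\|^2$ is at least of order $s$; it is void when $s=1$. Isotropic designs satisfy (II.2) with $\kappa=1$.

The lower bound uses the instance

$$\mathbf M=\frac{\mathbf U\mathbf V^\top}{d\sqrt r},\qquad y_i=|\langle\mathbf X_i,\mathbf M\rangle|^2+\sigma\epsilon_i. \tag{II.3}$$

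Here $\mathbf U,\mathbf V\in\mathbb R^{d\times r}$ and the scalars $\epsilon_i$ are standard Gaussian, and all are independent of each other and of the design. The norm $\|\mathbf M\|_F$ concentrates at $1$ and can be absorbed into the link, so for real designs this is an instance of (I.1). Since the sign of $\mathbf M$ is not identifiable, the target is $\boldsymbol\theta\boldsymbol\theta^\top$, where $\boldsymbol\theta=\operatorname{vec}(\mathbf M)$.

**Definition II.2** (Low-degree estimator)**.** For integers $1\le b\le k$, a *$(k,b)$-estimator* is a real $d^2\times d^2$ matrix whose entries are polynomials in $y_1,\dots,y_n$ of total degree at most $k$ and of degree at most $b$ in each $y_i$. The coefficients are arbitrary measurable functions of $\mathbf X_1,\dots,\mathbf X_n$.

Taking $b=k$ allows all polynomials of degree $k$.

### B. Stein's Identity at an Unknown Scale

For the algorithms we assume $|f|\le1$, which can be arranged by transforming the responses. With $z\sim\mathcal N(0,1)$, put

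$$\chi(\tau)=\mathbb E[f(\tau z,\epsilon)(z^2-1)],\qquad \lambda=\chi(1).$$

We call $\lambda$ the *second-order signal*. Its positivity is the usual condition on the link [1], [11].

**Proposition II.3.** Let $\mathbf g$ be a standard Gaussian vector, $y=f(\langle\mathbf g,\mathbf v\rangle,\epsilon)$ and $\tau=\|\mathbf v\|>0$. Then

$$\mathbb E[y(\mathbf g\mathbf g^\top-\mathbf I)]=\chi(\tau)\,\tau^{-2}\mathbf v\mathbf v^\top,\qquad |\chi(\tau)-\lambda\tau^2|\le C|\tau^2-1|. \tag{II.4}$$

*Proof:* For the identity, split $\mathbf g$ into its components along and orthogonal to $\mathbf v$. For the inequality, note that $|\chi|\le2$. Differentiating the $\mathcal N(0,\tau^2)$ density under the integral shows that $|\chi'|\le C$ on $[1/2,2]$. ∎

### C. Two Designs and Their Algorithms

Both designs depend on an integer $L$, which Appendix C sets to a polynomial in $\log d$, the inverse accuracy and the inverse signal.

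**Factored design.** Let $p=L\lceil s\rceil$ and $m=\max\{p,Lr,\lceil d/\kappa\rceil\}$. Draw once a matrix $\mathbf S\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,1/m)$ entries. Each measurement is of one of two types, chosen by a fair coin:

$$\text{type I: }\ \mathbf X=\mathbf A\mathbf G\mathbf S^\top/\sqrt p,\qquad\qquad \text{type II: }\ \mathbf X=(\mathbf A\mathbf G)^\top/\sqrt p .$$

The matrices $\mathbf A$ and $\mathbf G$ are fresh, standard Gaussian and known to the observer. The size of $\mathbf A$ is $d\times p$. The size of $\mathbf G$ is $p\times m$ for type I and $p\times d$ for type II. In both cases the index is $\langle\mathbf A\mathbf G/\sqrt p,\mathbf N\rangle$, with $\mathbf N=\mathbf M^*\mathbf S$ for type I and $\mathbf N=\mathbf M^{*\top}$ for type II.

---

**Algorithm 1** Recovery under the factored design

*Subroutine* $\mathrm{Fit}(\mathbf Q)$, for $\mathbf Q$ with $r$ orthonormal columns:

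- Take $Lrd$ fresh samples and set $\mathbf x_i=\operatorname{vec}(\mathbf A_i\mathbf G_i\mathbf Q)/\sqrt p$.
- Let $\mathbf H$ be the average of $y_i(\mathbf x_i\mathbf x_i^\top-\mathbf I_r\otimes\mathbf A_i\mathbf A_i^\top/p)$.
- Reshape a leading unit eigenvector of $\mathbf H$ into $\widehat{\mathbf Y}\in\mathbb R^{d\times r}$, and return $\widehat{\mathbf Y}\mathbf Q^\top$.

*Main steps:*

1. Let $\mathbf B$ be the average of $y_i(\mathbf G_i^\top\mathbf G_i-p\mathbf I)$ over $Lr^2pm$ samples of type I. Let $\mathbf Q$ hold its $r$ leading eigenvectors.
2. Compute $\widehat{\mathbf N}=\mathrm{Fit}(\mathbf Q)$ from samples of type I.
3. Let $\mathbf Q'$ have $r$ orthonormal columns whose span contains the column space of $\widehat{\mathbf N}$. Output $\mathrm{Fit}(\mathbf Q')^\top$, computed from samples of type II.

---

**Nested design.** Let $m=\min\{d^2,\max(Lrd,\lceil d^2/\kappa\rceil)\}$. If $m=d^2$, let $\boldsymbol\Phi=\mathbf I$. Otherwise draw once $\boldsymbol\Phi\in\mathbb R^{d^2\times m}$ with independent $\mathcal N(0,1/m)$ entries. Each measurement is $\operatorname{vec}(\mathbf X)=\boldsymbol\Phi\mathbf g$ with a fresh $\mathbf g\sim\mathcal N(0,\mathbf I_m)$.

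---

**Algorithm 2** Recovery under the nested design

1. Let $\widehat{\mathbf v}$ be a leading unit eigenvector of the average of $y_i(\mathbf g_i\mathbf g_i^\top-\mathbf I)$ over $Lm$ samples.
2. Reshape $\boldsymbol\Phi\widehat{\mathbf v}$ into a $d\times d$ matrix $\mathbf W$, and output $\mathcal T_r(\mathbf W)$.

---

## III. Theoretical Guarantees

### A. A Lower Bound for Every Design

**Theorem III.1.** Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. with any law in $\mathcal D_K(s,\kappa)$, and let the responses follow (II.3) with $\sigma>0$. Put

$$\Gamma=\max\{1,\ 450K^2k^4/\sigma^2\}.$$

If $n\le n^*/\Gamma^b$, then every $(k,b)$-estimator $\widehat{\boldsymbol\Theta}$ satisfies

$$\mathbb E\|\widehat{\boldsymbol\Theta}-\boldsymbol\theta\boldsymbol\theta^\top\|_F^2\ \ge\ \Big(1-\frac4{n^*}\Big)\,\mathbb E\|\boldsymbol\theta\boldsymbol\theta^\top\|_F^2. \tag{III.1}$$

*Proof:* See Appendix B. ∎

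Up to the factor $1-4/n^*$, the right side is the risk of the zero estimator. The link and the prior are known in this theorem, so it also applies to methods that are agnostic to them.

**Remark III.2.** For fixed $K$, the theorem covers three regimes.

- If $\sigma^2\ge450K^2k^4$, all polynomials of degree $k$ fail for $n\le n^*$. Polylogarithmic degree thus needs only polylogarithmic noise.
- If $\sigma$ and $b$ are fixed, $(k,b)$-estimators fail for $n\le n^*/O(k^{4b})$.
- If $\sigma$ is fixed and $k=o(\log d/\log\log d)$, all polynomials of degree $k$ fail for $n\le n^*d^{-o(1)}$.

### B. Moments of Trace Diagrams

The cumulants behind Theorem III.1 are sums of products of traces of sensing matrices. We now state the bound that controls them.

Let $0<\eta\le1$ and $\gamma>0$. Consider independent random $d\times d$ matrices, called *variables*. We assume that each variable $\mathbf Z$ satisfies, almost surely,

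$$\|\mathbf Z\|_F^2\le1/r,\qquad \|\mathbf Z\|^2\le\eta. \tag{III.2}$$

We also assume that for all deterministic complex $\mathbf Y$,

$$\mathbb E|\langle\mathbf Z,\mathbf Y\rangle|^2\le\frac\gamma r\|\mathbf Y\|_F^2,\qquad \max\big\{\mathbb E\|\mathbf Z\mathbf Y\|_F^2,\ \mathbb E\|\mathbf Y\mathbf Z\|_F^2\big\}\le\frac\gamma\eta\|\mathbf Y\|_F^2. \tag{III.3}$$

These conditions are preserved by transposition and conjugation.

A *word* is an expression $r\operatorname{Tr}(\mathbf Y_1\mathbf Y_2^\top\cdots\mathbf Y_{2j-1}\mathbf Y_{2j}^\top)$ in which each $\mathbf Y_l$ is a variable or its entrywise conjugate. Its $2j$ positions are its *slots*. A *diagram* $\mathcal G$ is a finite family of words, and $\operatorname{val}(\mathcal G)$ is their product. The diagram is *connected* if the graph that joins words sharing a variable is connected.

**Lemma III.3** (Diagram bound)**.** Let $\mathcal G$ be a connected diagram with a distinguished variable $\mathbf Z_0$ and $t$ other variables. Give $\mathbf Z_0$ one extra slot outside the diagram. Let $\omega$ be the number of variables that then have an odd number of slots. Almost surely,

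$$\mathbb E\big[\,|\operatorname{val}(\mathcal G)|^2\ \big|\ \mathbf Z_0\big]\le\gamma^t\eta^{1-\omega}. \tag{III.4}$$

*Proof:* See Appendix A. ∎

This is where the loss of phase enters. The response depends on $|\langle\mathbf X_i,\mathbf M\rangle|^2$, so each sensing matrix occupies an even number of slots. We will have $\omega=1$, and each sample will contribute a factor $\gamma=1/n^*$. With a linear link, samples could occupy single slots, and the factor $\eta^{1-\omega}$ would be large.

### C. Sample Complexity

**Theorem III.4.** There are universal constants $K_0$ and $C$ with the following property. Let $s\in[1,d]$, $\kappa\in[1,d^2]$ and $\zeta,\lambda_0\in(0,1/2]$. One of the designs of Section II-C, chosen from these parameters, $d$ and $r$ alone, belongs to $\mathcal D_{K_0}(s,\kappa)$ with probability at least $0.9$ over $\mathbf S$ or $\boldsymbol\Phi$. Fix any $\mathbf M^*$ as in (I.1) and any link with $|f|\le1$ and $\lambda\ge\lambda_0$. If

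$$n\ge C\Big(\frac{\log d}{\zeta\lambda_0}\Big)^C(rd+n^*), \tag{III.5}$$

then the corresponding algorithm runs in time polynomial in $n$ and $d$. With probability at least $0.9$ over $\mathbf S$ or $\boldsymbol\Phi$ and the samples, its output satisfies $\min_\pm\|\widehat{\mathbf M}\pm\mathbf M^*\|_F\le\zeta$.

*Proof:* See Appendix C. ∎

The two theorems meet on a single instance.

**Corollary III.5.** Fix $K\ge K_0$ and $a\ge1$. Let $k=\lceil(\log d)^a\rceil$ and $\sigma^2=450K^2k^4$. For large $d$, the following hold for the responses in (II.3).

1) A design in $\mathcal D_K(s,\kappa)$ and a polynomial-time algorithm recover $\mathbf M/\|\mathbf M\|_F$ up to sign, with error $0.1$ and probability $0.8$, from $\widetilde O(rd+n^*)$ samples.

2) For every design in $\mathcal D_K(s,\kappa)$ and $n\le n^*$, every estimator of degree $k$ obeys (III.1).

3) For every design in $\mathcal D_K(s,\kappa)$ and $n\le c\,rd/\log d$, no estimator achieves error $0.1$ with probability $0.8$ for all unit matrices of rank at most $r$.

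*Proof:* For 1), replace $y$ by $\operatorname{sign}(y-1)$. When $\|\mathbf M\|_F=1$, the conditional mean of this response is an increasing odd function of $z^2-1$, and $\lambda\ge c/\sigma$. With high probability, the fluctuation of $\|\mathbf M\|_F$ changes $\lambda$ by $o(1/\sigma)$, by (II.4). Theorem III.4 now applies. The good design it supplies may be fixed by averaging over the prior.

Part 2) is Theorem III.1 with $\Gamma=1$.

For 3), the unit matrices supported on $r$ columns contain $e^{c\,rd}$ points that are $1/2$-separated up to sign. Since $\mathbb E|y|\le K\kappa+\sigma$, each response carries $O(\log d)$ nats of information. Fano's inequality completes the proof. ∎

## IV. Examples of Designs

In this section, "needs" refers to the estimators and noise levels of Remark III.2, and logarithmic factors are ignored.

**Sub-Gaussian designs.** Suppose that $\mathbb Ee^{\langle\mathbf X,\mathbf Y\rangle}\le e^{K_1\|\mathbf Y\|_F^2/2}$ for all real $\mathbf Y$. A net argument [19] gives $\|\mathbf X\|^2\le CK_1d$ with probability at least $1-d^{-4}$. Hence the design lies in $\mathcal D_{CK_1}(d,1)$ and needs $d^2$ samples, even at rank one. No independence between entries is assumed. For these designs, the warm start in [1] cannot be removed by low-degree methods at any smaller sample size.

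**Masked Fourier measurements.** Fix a mask $\mathbf N$ with entries of modulus one. Observe the intensity of the two-dimensional Fourier transform of the masked image at a uniformly random frequency. The sensing matrix is $\mathbf N$ multiplied on both sides by diagonal unitaries, so $\|\mathbf X\|=\|\mathbf N\|$. Parseval's identity gives $\kappa=1$. The design therefore needs $\min(d^2,r^2sd)$ samples, where $s=d^2/\|\mathbf N\|^2$ is the stable rank of the mask. A typical random sign mask has $s$ of order $d$.

**Arbitrary isotropic designs.** Every isotropic design that obeys the energy bound in (II.1) lies in $\mathcal D_K(1,1)$, and so needs $\min(d^2,r^2d)$ samples. This includes random entries, Gaussian measurements of a random column as in [6], and the rank-one measurements of [5]. Theorem III.4 attains this bound. Thus no isotropic design removes the extra factor of $r$.

**Reaching $rd$ samples.** By (I.2), $n^*\le rd$ holds exactly when

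$$\kappa\ge d/r,\qquad\text{or}\qquad \kappa\ge rs\ \text{ and }\ rs^2\le d.$$

Sensing matrices of full stable rank therefore need anisotropy $d/r$. Sensing matrices of low rank need only $\min(r,d/r)$.

## V. Concluding Remark

We have identified the best sample size that an i.i.d. design of given stable rank and anisotropy can offer for AMPR on square matrices, up to logarithmic factors and within the low-degree framework. The practical message is that generic sensing matrices waste the low rank of the signal once the phase is lost. The observer should use sensing matrices of low rank, a deliberately anisotropic design, or both.

Three limitations remain.

- The lower bound concerns polynomials in the responses, and does not exclude all polynomial-time algorithms.
- At a fixed noise level, it requires either bounded degree in each response or total degree $o(\log d/\log\log d)$ to lose only a subpolynomial factor.
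- The upper bound is attained by the two designs of Section II-C. Other members of the class may need more samples.

## Appendix

### A. Proof of Lemma III.3

We use induction on the number of words. Call a variable *odd* if it has an odd number of slots, the extra slot included.

*Choice of two slots.* The total number of slots is odd, so some variable is odd. Let $\mathcal C$ be a word containing one. The remaining words, if any, fall into connected components, and no variable occurs in two components. The component containing $\mathbf Z_0$, if there is one, is called *main*. The others are called *lateral*.

A variable is *protected* if it is $\mathbf Z_0$ or occurs in the main component. Since $\mathcal G$ is connected, $\mathcal C$ has a slot $u$ with a protected variable. If that variable is odd, let $w$ be any other slot of $\mathcal C$. Otherwise let $w$ be a slot of $\mathcal C$ with an odd variable.

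*Deleting the slots.* The value of $\mathcal C$ is $r\langle\mathbf Y_w,\mathbf W\rangle$. Here $\mathbf Y_w$ is the matrix in slot $w$, and $\mathbf W$ is the product of the other factors, up to transposition. We delete the slots of $\mathcal C$ in this order:

1. the slot $w$;
2. the factors of $\mathbf W$ to the left of $u$, starting from the left end;
3. the factors to the right of $u$, starting from the right end;
4. the slot $u$.

The slots in steps 2 and 3 are called *inner*.

Every lateral component shares a variable with $\mathcal C$. Consider the last slot of $\mathcal C$, in the above order, whose variable occurs in that component. Just before deleting this slot, we remove the component by the induction hypothesis. The variable in the slot is the distinguished one, and the slot itself serves as its extra slot. At that moment the other variables of the component occur nowhere else, so they can be integrated out.

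Call a slot *final* if its variable has no other slot left when it is deleted. The deletions are bounded as follows.

- If $w$ is not final, Cauchy–Schwarz and (III.2) bound $r^2|\langle\mathbf Y_w,\mathbf W\rangle|^2$ by $r\|\mathbf W\|_F^2$.
- If $w$ is final, we integrate its variable and obtain $\gamma\,r\|\mathbf W\|_F^2$ from (III.3).
- An inner slot that is not final is removed from $\|\mathbf W\|_F^2$ with a factor $\eta$, by (III.2).
- A final inner slot is integrated out with a factor $\gamma/\eta$, by (III.3).
- What remains of $\mathcal C$ is $r\|\mathbf Y_u\|_F^2\le1$.

Last, we apply the induction hypothesis to the main component, if there is one, with distinguished variable $\mathbf Z_0$. Each variable other than $\mathbf Z_0$ is integrated exactly once, which gives the factor $\gamma^t$.

*The power of $\eta$.* We follow the number of odd variables among the remaining slots. It starts at $\omega$ and ends at $1$, when only the extra slot of $\mathbf Z_0$ is left. In this count we strike out $u$ first. This is harmless, because a slot of $\mathcal C$ with a protected variable is never final, and protected variables do not occur in lateral components.

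Let $\Delta$ be the change in the count during a step. We check that the step contributes at most $\eta^\Delta$, apart from the factors $\gamma$.

- A non-final inner slot has $\Delta=\pm1$ and contributes $\eta\le\eta^\Delta$.
- A final inner slot has $\Delta=-1$ and contributes $\eta^{-1}$.
- Removing a component with $\omega'$ odd variables leaves its distinguished variable with one slot. So $\Delta=1-\omega'$, which is the exponent in (III.4).
- The slots $u$ and $w$ together contribute $1$, so we need $\Delta_u+\Delta_w\le0$. If the variable in $u$ is odd, then $\Delta_u=-1$. Otherwise the variable in $w$ is a different variable and is odd. If a lateral component is removed just before $w$, that variable is left with one slot and is still odd. Hence $\Delta_w=-1$.

The changes sum to $1-\omega$, which proves (III.4). ∎

### B. Proof of Theorem III.1

We first recall the bound of [17, Theorem 2.2]. We include its short proof because we also restrict the individual degrees. Let $\mathcal A$ be the set of $\beta\in\mathbb N^n$ with $|\beta|\le k$ and $\max_i\beta_i\le b$.

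**Lemma A.1.** Let $(x,\mathbf q)\in\mathbb R\times\mathbb R^n$ have finite moments, and let $\boldsymbol\epsilon\sim\mathcal N(0,\mathbf I_n)$ be independent of it. Let $c_\beta$ be the joint cumulant of $x$ and $\beta_i$ copies of each $q_i$. If the exponents of a polynomial $F$ lie in $\mathcal A$, then

$$\mathbb E\big(F(\mathbf q+\boldsymbol\epsilon)-x\big)^2\ge\mathbb Ex^2-\sum_{\beta\in\mathcal A}\frac{c_\beta^2}{\beta!}.$$

*Proof:* Put $G(\mathbf q)=\mathbb E_{\boldsymbol\epsilon}F(\mathbf q+\boldsymbol\epsilon)$ and $g_\beta=\mathbb E\,\partial^\beta G(\mathbf q)$. The Hermite expansion in $\boldsymbol\epsilon$ and Jensen's inequality give $\mathbb EF^2\ge\sum_{\beta\in\mathcal A}g_\beta^2/\beta!$.

The moment–cumulant recursion reads $\mathbb E[x\mathbf q^\alpha]=\sum_{\beta\le\alpha}\binom\alpha\beta c_\beta\,\mathbb E\mathbf q^{\alpha-\beta}$. Hence $\mathbb E[xF]=\sum_{\beta\in\mathcal A}c_\beta g_\beta/\beta!$. Expand the square and use $g_\beta^2-2c_\beta g_\beta\ge-c_\beta^2$. ∎

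*Normalization.* Put $\eta=1/(rs)$ and $\gamma=1/n^*$. Let $\mathbf Z_i=\mathbf X_i/(d\sqrt{rK})$ if $\mathbf X_i$ satisfies (II.1), and let $\mathbf Z_i=0$ otherwise. Then (III.2) holds, and (II.2) gives

$$\mathbb E|\langle\mathbf Z_i,\mathbf Y\rangle|^2\le\frac{\kappa}{rd^2}\|\mathbf Y\|_F^2\le\frac\gamma r\|\mathbf Y\|_F^2.$$

Apply the first of these inequalities to each entry of $\mathbf Z_i\mathbf Y$ and sum. This gives $\mathbb E\|\mathbf Z_i\mathbf Y\|_F^2\le\frac\kappa{rd}\|\mathbf Y\|_F^2$. The same expectation is at most $\eta\|\mathbf Y\|_F^2$ by (III.2). By (I.2),

$$\eta\,\min\Big\{\frac\kappa{rd},\eta\Big\}=\frac1{r^2s\max(s,d/\kappa)}\le\gamma .$$

The product $\mathbf Y\mathbf Z_i$ is treated in the same way, so (III.3) holds.

Write $z(\mathbf Y)=\langle\mathbf Y,\mathbf U\mathbf V^\top\rangle$. Let $\mathcal E$ be the event that all $\mathbf X_i$ satisfy (II.1). On $\mathcal E$,

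$$y_i/\sigma=q_i+\epsilon_i,\qquad q_i=(K/\sigma)\,z(\mathbf Z_i)\,z(\overline{\mathbf Z}_i).$$

We condition on the design and apply Lemma A.1 to each entry $x=\theta_a\theta_{a'}$ of the target. All cumulants below are taken over $(\mathbf U,\mathbf V)$.

*Summing over the entries.* Let $\mathbf R_0,\mathbf R_1$ be independent Haar orthogonal matrices divided by $\sqrt{rd}$. They satisfy (III.2) and (III.3), because $s\le d$ and $\kappa\ge1$. We have $z(\mathbf R_0)=\langle d\sqrt r\,\mathbf R_0,\mathbf M\rangle$, and $d\sqrt r\,\mathbf R_0$ has identity second moment. By multilinearity of cumulants, for any indices $i_1,\dots,i_j$,

$$\sum_{a,a'}\operatorname{cum}(\theta_a\theta_{a'},q_{i_1},\dots,q_{i_j})^2=\mathbb E_{\mathbf R_0,\mathbf R_1}\operatorname{cum}\big(z(\mathbf R_0)z(\mathbf R_1),q_{i_1},\dots,q_{i_j}\big)^2. \tag{A.1}$$

*Diagrams.* The $j+1$ arguments of the last cumulant contain $2j+2$ factors $z(\cdot)$, each linear in $\mathbf U$ and in $\mathbf V$. We use the diagram formula for cumulants of Gaussian polynomials [20]. It expresses the cumulant as a sum over pairs of perfect matchings of these factors, one for $\mathbf U$ and one for $\mathbf V$, that together connect all $j+1$ arguments.

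The union of two matchings is a family of even cycles. Each cycle contributes a word, in which the factor $r$ comes from the sum over the columns of $\mathbf U$ and $\mathbf V$. Thus the cumulant is $(K/\sigma)^j$ times a sum of at most $((2j+1)!!)^2\le(3j)^{2j}$ diagram values, for $j\ge1$.

Each of these diagrams is connected in the sense of Section III-B. Indeed, every component must contain $\mathbf R_0$ or $\mathbf R_1$. A component has an even number of slots, and so does each $\mathbf Z_i$. Hence the single slots of $\mathbf R_0$ and $\mathbf R_1$ lie in the same component.

Suppose that $i_1,\dots,i_j$ take $t$ distinct values. Apply Lemma III.3 with $\mathbf R_0$ distinguished. The only odd variable is $\mathbf R_1$, so $\omega=1$, and each diagram has second moment at most $\gamma^{t+1}$. The expectation of (A.1) over the design is therefore at most

$$(K/\sigma)^{2j}(3j)^{4j}\gamma^{t+1}. \tag{A.2}$$

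*Summation.* A multi-index $\beta$ with $|\beta|=j$ corresponds to $j!/\beta!$ sequences $(i_1,\dots,i_j)$. At most $n^tj^j/t!$ sequences take exactly $t$ values. For $\beta\in\mathcal A$ we also have $j\le k$ and $j\le bt$. Using $j^j/j!\le e^j$ and $81e<225$, the terms with given $j\ge1$ and $t$ contribute at most

$$\gamma\,\frac{(n\gamma)^t}{t!}\Big(\frac{81eK^2k^4}{\sigma^2}\Big)^j\le\gamma\,2^{-j}\,\frac{(n\gamma\Gamma^b)^t}{t!}.$$

Since $n\gamma\Gamma^b\le1$, the sum over $j,t\ge1$ is at most $(e-1)\gamma\le2\gamma$. The term $\beta=0$ contributes $\|\mathbb E\boldsymbol\theta\boldsymbol\theta^\top\|_F^2=d^{-2}$.

The loss is nonnegative outside $\mathcal E$, so

$$\mathbb E\|\widehat{\boldsymbol\Theta}-\boldsymbol\theta\boldsymbol\theta^\top\|_F^2\ge\mathbb P(\mathcal E)\,\mathbb E\|\boldsymbol\theta\|^4-d^{-2}-2\gamma .$$

Finally, $\mathbb P(\mathcal E)\ge1-nd^{-4}\ge1-d^{-2}$, $d^{-2}\le\gamma$ and $\mathbb E\|\boldsymbol\theta\|^4\ge1$. This proves (III.1). ∎

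### C. Proof of Theorem III.4

Let $\delta=c\lambda_0\zeta^2$ with $c$ small. Let $L$ be the least positive integer with $L\ge\delta^{-2}\ell^6$, where $\ell=\log(dL)$. We show that $CL^3(rd+n^*)$ samples suffice, which implies the theorem.

We use standard bounds on the singular values of Gaussian matrices [19]. We also use the following consequence of [21, Theorem 1] and Markov's inequality. If $\mathbf W_1,\dots,\mathbf W_N$ are i.i.d. symmetric matrices of size at most $d^2$, then with probability at least $0.99$,

$$\Big\|\frac1N\sum_i\mathbf W_i-\mathbb E\mathbf W_1\Big\|\le C\sqrt{\frac{\|\mathbb E\mathbf W_1^2\|\log d}N}+\frac{C\log d}N\Big(\mathbb E\max_i\|\mathbf W_i\|^2\Big)^{1/2}. \tag{A.3}$$

In every application below, $\log N\le C\ell$.

**Lemma A.2.** Let $L\le p\le m\le d$ and $r\le m$. Let $\mathbf N\in\mathbb R^{d\times m}$ have rank at most $r$, with $|\|\mathbf N\|_F^2-1|\le C\delta$. Suppose that $y=f(\langle\mathbf A\mathbf G/\sqrt p,\mathbf N\rangle,\epsilon)$. Each of the following holds with probability at least $0.99$.

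1) The matrix $\mathbf Q$ from step 1 of Algorithm 1 satisfies $\|\mathbf N(\mathbf I-\mathbf Q\mathbf Q^\top)\|_F\le C\sqrt{\delta/\lambda}$.

2) For any fixed $\mathbf Q$ with $r$ orthonormal columns that obeys a bound of this form, $\min_\pm\|\mathrm{Fit}(\mathbf Q)\pm\mathbf N\|_F\le C\sqrt{\delta/\lambda}$.

*Proof:* Put $\mathbf P=\mathbf A\mathbf A^\top/p$, $\mathbf N_A=\mathbf A^\top\mathbf N/\sqrt p$ and $\tau=\|\mathbf N_A\|_F$. The index equals $\langle\mathbf G,\mathbf N_A\rangle$. We have $\mathbb E\mathbf P=\mathbf I$ and $\operatorname{Var}\langle\mathbf P,\mathbf Y\rangle\le2\|\mathbf Y\|_F^2/p$ for every real $\mathbf Y$. Since $\tau^2=\langle\mathbf P,\mathbf N\mathbf N^\top\rangle$, it follows that $\mathbb E(\tau^2-1)^2\le C\delta^2$.

1) Apply (II.4) conditionally on $\mathbf A$. It gives $\mathbb E\mathbf B=\mathbb E[\chi(\tau)\tau^{-2}\mathbf N_A^\top\mathbf N_A]$, and hence

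$$\|\mathbb E\mathbf B-\lambda\mathbf N^\top\mathbf N\|_*\le\mathbb E|\chi(\tau)-\lambda\tau^2|\le C\delta .$$

The summands of $\mathbf B$ satisfy $\mathbb E\mathbf W_1^2\preceq p(m+1)\mathbf I$ and $(\mathbb E\max_i\|\mathbf W_i\|^2)^{1/2}\le Cm\ell$. So (A.3) gives $\|\mathbf B-\mathbb E\mathbf B\|\le C\delta/r$.

Let $\mathbf Q_0$ have $r$ orthonormal columns whose span contains the row space of $\mathbf N$. Then $\operatorname{Tr}(\mathbf Q^\top\mathbf B\mathbf Q)\ge\operatorname{Tr}(\mathbf Q_0^\top\mathbf B\mathbf Q_0)$. Therefore $\lambda\|\mathbf N\mathbf Q\|_F^2\ge\lambda\|\mathbf N\|_F^2-C\delta$, which is the claim.

2) Given $\mathbf A$, the vector $\mathbf x$ is a linear function of $\mathbf G$ with covariance $\boldsymbol\Sigma=\mathbf I_r\otimes\mathbf P$. By (II.4), for $\mathbf Y\in\mathbb R^{d\times r}$ with $\|\mathbf Y\|_F=1$,

$$\operatorname{vec}(\mathbf Y)^\top(\mathbb E\mathbf H)\operatorname{vec}(\mathbf Y)=\mathbb E\big[\chi(\tau)\tau^{-2}\langle\mathbf Y,\mathbf P\mathbf N\mathbf Q\rangle^2\big].$$

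By Cauchy–Schwarz, $\langle\mathbf Y,\mathbf P\mathbf N\mathbf Q\rangle^2\le\tau^2\langle\mathbf Y,\mathbf P\mathbf Y\rangle$. Replacing $\chi(\tau)\tau^{-2}$ by $\lambda$ therefore changes the right side by at most

$$C\,\mathbb E\big[|\tau^2-1|\,\langle\mathbf Y,\mathbf P\mathbf Y\rangle\big]\le C\delta .$$

Moreover, $\langle\mathbf Y,\mathbf P\mathbf N\mathbf Q\rangle$ has mean $\langle\mathbf Y,\mathbf N\mathbf Q\rangle$ and variance at most $C/p$.

The summands of $\mathbf H$ satisfy $\mathbb E\mathbf W_1^2\preceq2\,\mathbb E[(\operatorname{Tr}\boldsymbol\Sigma)\boldsymbol\Sigma]\preceq6rd\,\mathbf I$. Since $\|\mathbf x\|^2\le\|\mathbf A\|^2\|\mathbf G\mathbf Q\|_F^2/p$, they also satisfy $(\mathbb E\max_i\|\mathbf W_i\|^2)^{1/2}\le Crd\,\ell^2$. With (A.3), we obtain

$$\|\mathbf H-\lambda\operatorname{vec}(\mathbf N\mathbf Q)\operatorname{vec}(\mathbf N\mathbf Q)^\top\|\le C\delta .$$

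By hypothesis, $|\|\mathbf N\mathbf Q\|_F-1|\le C\sqrt{\delta/\lambda}$. The Davis–Kahan theorem [19] gives $\min_\pm\|\widehat{\mathbf Y}\pm\mathbf N\mathbf Q\|_F\le C\sqrt{\delta/\lambda}$. The claim follows from the hypothesis on $\mathbf Q$. ∎

We now distinguish two cases.

*Case 1: $2L\max(r,s)\le d$ and $n^*=r^2s\max(s,d/\kappa)$.* We use the factored design, for which $p\le m\le d$. With probability at least $0.99$, two things hold: $\|\mathbf S\|^2\le Cd/m\le C\kappa$, and $\mathbf S^\top$ preserves squared norms on the row space of $\mathbf M^*$ up to a factor $1\pm C\delta$.

For type I, $\mathbb E|\langle\mathbf X,\mathbf Y\rangle|^2=\|\mathbf Y\mathbf S\|_F^2$. Type II is isotropic. So (II.2) holds. For either type, with probability at least $1-d^{-4}$ we have $\|\mathbf X\|^2\le Cd^2/p$. Since the rank of $\mathbf X$ is at most $p$, this gives (II.1).

Apply both parts of Lemma A.2 to $\mathbf N=\mathbf M^*\mathbf S$. They show that $\widehat{\mathbf N}$ is within $C\sqrt{\delta/\lambda}$ of $\pm\mathbf M^*\mathbf S$. Therefore

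$$\|(\mathbf I-\mathbf Q'\mathbf Q'^\top)\mathbf M^*\|_F\le2\|(\mathbf I-\mathbf Q'\mathbf Q'^\top)\mathbf M^*\mathbf S\|_F\le C\sqrt{\delta/\lambda}.$$

Now apply part 2) to $\mathbf N=\mathbf M^{*\top}$, with $d$ in place of $m$. The output has error at most $C\sqrt{\delta/\lambda}\le\zeta$.

The algorithm uses $Lr^2pm+2Lrd$ samples, and a constant multiple of this number contains enough of each type with probability $0.99$. We have

$$Lr^2pm\le CL^3r^2s\max(s,d/\kappa,r)\le CL^3(n^*+r^3s).$$

In this case $r^2s\,d/\kappa\le n^*\le d^2/\kappa$, so $r^2s\le d$ and $r^3s\le rd$. The required bound on the sample size follows.

*Case 2: all other parameters.* Here $n^*=d^2/\kappa$, or $2Lr>d$, or $2Ls>d$. Each alternative implies $d^2/\kappa\le4L^2(rd+n^*)$. We use the nested design, which takes $Lm\le CL^3(rd+n^*)$ samples.

With probability at least $0.98$, $\|\boldsymbol\Phi\|^2\le C\kappa$ and

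$$\big|\,\|\boldsymbol\Phi^\top\operatorname{vec}(\mathbf Y)\|^2-\|\mathbf Y\|_F^2\,\big|\le C\delta\|\mathbf Y\|_F^2\qquad\text{whenever }\operatorname{rank}(\mathbf Y)\le3r. \tag{A.4}$$

This is trivial if $\boldsymbol\Phi=\mathbf I$. Otherwise it is the restricted isometry property of Gaussian maps [2, Theorem 2.3], which holds when $m\ge C\delta^{-2}\log(1/\delta)\,rd$.

The bound on $\|\boldsymbol\Phi\|$ gives (II.2). By (A.4), $\langle\mathbf X,\mathbf Y\rangle$ is Gaussian with variance at most $2$ for every unit rank-one $\mathbf Y$. A net argument gives $\|\mathbf X\|^2\le Cd$ with probability at least $1-d^{-4}$, and (II.1) follows.

Put $\mathbf v=\boldsymbol\Phi^\top\operatorname{vec}(\mathbf M^*)$, so that the index is $\langle\mathbf g,\mathbf v\rangle$ and $|\|\mathbf v\|^2-1|\le C\delta$. The summands in step 1 of Algorithm 2 satisfy $\mathbb E\mathbf W_1^2\preceq(m+1)\mathbf I$ and $(\mathbb E\max_i\|\mathbf W_i\|^2)^{1/2}\le Cm\ell$. By (II.4) and (A.3), their average is within $C\delta$ of $\lambda\mathbf v\mathbf v^\top$. After a choice of sign, $\|\widehat{\mathbf v}-\mathbf v\|\le C\delta/\lambda$.

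Polarizing (A.4) now gives

$$|\langle\mathbf Y,\mathbf W-\mathbf M^*\rangle|\le C(\delta/\lambda)\|\mathbf Y\|_F\qquad\text{whenever }\operatorname{rank}(\mathbf Y)\le2r.$$

The output $\widehat{\mathbf M}=\mathcal T_r(\mathbf W)$ satisfies $\|\mathbf W-\widehat{\mathbf M}\|_F\le\|\mathbf W-\mathbf M^*\|_F$. Hence

$$\|\widehat{\mathbf M}-\mathbf M^*\|_F^2\le2\langle\widehat{\mathbf M}-\mathbf M^*,\mathbf W-\mathbf M^*\rangle\le C(\delta/\lambda)\|\widehat{\mathbf M}-\mathbf M^*\|_F,$$

and the error is at most $\zeta$.

In both cases the failure probabilities add up to less than $0.1$. The computation consists of matrix products and a bounded number of spectral decompositions of size at most $d^2$. ∎
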